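# On the Joint Range of the Wilcoxon and van der Waerden Efficiencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic relative efficiencies (AREs) $x$ and $y$ of the Wilcoxon and van der Waerden location tests with respect to the Student test satisfy three classical inequalities: $x\ge 0.864$, $y\ge 1$, and $x/y\le 6/\pi$. We determine exactly which pairs $(x,y)$ occur under densities with finite variance and finite Fisher information. They are the points on or above a single curve, which we characterize by a differential equation. The three inequalities describe the left end, the minimum, and the limiting slope of that curve. In particular, the "$6/\pi$ result" improves to $x/y<(6/\pi)(1-c_{\rm W}/\sqrt y)^2$, where the best constant $c_{\rm W}$ lies between $0.22$ and $0.23$, and what remains to be gained is exponentially small in $\sqrt y$. The method applies to finite families of smooth scores. We also obtain the sharp bound on the ARE of Student scores with respect to van der Waerden scores for all degrees of freedom, and a sharp refinement of the $6/\pi$ bound that requires no moments.

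*Keywords:* asymptotic relative efficiency, rank-based tests, least favorable densities, Student scores.

## 1. Introduction

The Pitman efficiency ${\rm ARE}_f(\phi_1/\phi_2)$ is the limiting factor by which the sample size of a test $\phi_2$ must be multiplied, under density $f$, for it to have the local power of a test $\phi_1$. For location and regression, the best known comparisons involve the Student test $\phi_{\mathcal N}$, the Wilcoxon test $\phi_{\rm W}$, and the van der Waerden test $\phi_{\rm vdW}$. Write
$$x_f:={\rm ARE}_f(\phi_{\rm W}/\phi_{\mathcal N}),\qquad y_f:={\rm ARE}_f(\phi_{\rm vdW}/\phi_{\mathcal N}).$$
Hodges and Lehmann [7] showed in 1956 that
$$x_f\ge 108/125=0.864. \tag{1.1}$$
Two years later, Chernoff and Savage [2] obtained
$$y_f\ge 1, \tag{1.2}$$
and in 1961 Hodges and Lehmann [8] completed the comparison with
$${\rm ARE}_f(\phi_{\rm W}/\phi_{\rm vdW})=x_f/y_f\le 6/\pi. \tag{1.3}$$
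None of the three constants can be improved.

Inequality (1.3) has been developed in two directions. The first restricts the density: Loh [10] and Capéraà [1] compare AREs along orderings of tail weight. The second changes the scores, as in Gastwirth [3] and in Hallin, Swan and Verdebout [6]. The latter authors treat serial statistics, ask for bounds on Student scores, and obtain them for $\nu\le1$ degrees of freedom.

They also point out in [6] that (1.3) ties the two efficiencies together: if $x_f$ is large, then so is $y_f$. How large must $y_f$ be? The classical results give only $y_f\ge\max(1,\pi x_f/6)$, and their extremal densities are very different from one another. To our knowledge, the joint range of $(x_f,y_f)$ has not been determined.

We show that, for the class $\mathcal F_2$ of densities with finite variance and finite Fisher information,
$$\{(x_f,y_f): f\in\mathcal F_2\}=\{(x,y): x>0.864,\ y\ge L(x)\}. \tag{1.4}$$
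The function $L$ is given parametrically, through the solutions of a second-order differential equation; we do not have it in closed form. It decreases to $L(3/\pi)=1$ and then increases. The difference $\sqrt{L(x)}-\sqrt{\pi x/6}$ decreases, exponentially fast in $\sqrt x$, to a constant $c_{\rm W}\in(0.22,0.23)$. Consequently,
$${\rm ARE}_f(\phi_{\rm W}/\phi_{\rm vdW})<\frac6\pi\Big(1-\frac{c_{\rm W}}{\sqrt{y_f}}\Big)^2,\qquad f\in\mathcal F_2. \tag{1.5}$$
Under the Laplace density, for instance, the ARE is $1.178$, and (1.5) lowers the bound from $1.910$ to less than $1.24$. Because (1.4) is an equality, it contains every inequality between the AREs of these three tests that is valid over $\mathcal F_2$. Assuming symmetry and unimodality yields no further ones.

In Section 2.1, we solve the joint range problem for a finite family of smooth scores, and in Section 2.2 we deduce (1.4) and (1.5). Section 2.3 deals with Student scores for all $\nu>0$. Section 2.4 gives a counterpart of (1.5) that remains meaningful when the Student test is not valid. The constant $c_{\rm W}$ is bounded in Section 3. Only nonserial statistics are considered.

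## 2. Joint asymptotic relative efficiencies of rank-based procedures

Let $\mathcal F$ be the class of absolutely continuous densities $f$ with finite Fisher information $\mathcal I(f):=\int\varphi_f^2f$, where $\varphi_f:=-f'/f$. Let $\mathcal F_2$ be the subclass with finite variance $\sigma_f^2$. For a centered score-generating function $J$, put
$$\mathcal K(J):=\int_0^1J^2(u)\,du,\qquad \mathcal K(J,f):=\int_0^1J(u)\varphi_f(F^{-1}(u))\,du .$$
The AREs of the corresponding rank test $\phi_J$ are (see [5, 6])
$${\rm ARE}_f(\phi_J/\phi_{\mathcal N})=\frac{\sigma_f^2\,\mathcal K^2(J,f)}{\mathcal K(J)},\qquad {\rm ARE}_f(\phi_{J_1}/\phi_{J_2})=\frac{\mathcal K(J_2)\,\mathcal K^2(J_1,f)}{\mathcal K(J_1)\,\mathcal K^2(J_2,f)}, \tag{2.1}$$
for $f\in\mathcal F_2$ and $f\in\mathcal F$, respectively. The Wilcoxon and van der Waerden scores are $J_{\rm W}(u)=u-1/2$ and $J_{\rm vdW}=\Phi^{-1}$.

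It is convenient to work on the Gaussian scale. Let $Z$ be standard normal, with density $\gamma$ and distribution function $\Phi$, and write ${\rm E}[q]$ for ${\rm E}[q(Z)]$. Define
$$T_f:=F^{-1}\circ\Phi,\qquad g_f:=(f\circ T_f)/\gamma,\qquad \rho_J:=(J\circ\Phi)' .$$
For $f\in\mathcal F$, the function $h:=f\circ F^{-1}$ satisfies $h(u)=-\int_0^u\varphi_f\circ F^{-1}=\int_u^1\varphi_f\circ F^{-1}$. Hence $h^2(u)\le\mathcal I(f)\min(u,1-u)$. If $J\circ\Phi$ is Lipschitz, integration by parts therefore leaves no boundary terms (compare [3, 11]), and
$$\mathcal K(J,f)=\int_0^1J'(u)h(u)\,du={\rm E}[\rho_J\,g_f]. \tag{2.2}$$
In particular, $\mathcal K(J_{\rm vdW},f)={\rm E}[g_f]$.

Denote by $H$ the Hilbert space of locally absolutely continuous functions $p$ with $\|p\|^2:={\rm E}[p^2+p'^2]<\infty$. Convergence in $H$ implies pointwise convergence. Put $\delta p(z):=zp(z)-p'(z)$, so that $(\gamma p)'=-\gamma\,\delta p$. Integration by parts gives
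$${\rm E}[\delta p]=0,\qquad {\rm E}[(\delta p)^2]=\|p\|^2, \tag{2.3}$$
first for compactly supported $p$, and then, using cutoffs, for all $p\in H$.

All our examples in Sections 2.1–2.3 are built as follows. Let $g\in H$ be continuously differentiable and bounded away from $0$ and $\infty$, and let $T$ be a primitive of $1/g$. The density $f$ of $T(Z)$ satisfies $f\circ T=\gamma g$ and $\varphi_f\circ T=\delta g$. Thus $f\in\mathcal F_2$ and $g_f=g$. We call $f$ the density *generated by* $g$. It is symmetric and unimodal if $\gamma g$ is even and nonincreasing on $[0,\infty)$.

### 2.1. The general case

By (2.2), a linear inequality between the quantities $\sigma_f\mathcal K(J,f)$ is a lower bound on $\sigma_f{\rm E}[a\,g_f]$ for some weight $a$. We first find the best such bound. Part (i) below adapts the proof of (1.2) given by Gastwirth and Wolff [4] (see also [12]), which corresponds to $a=p=1$.

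**Proposition 2.1.** *(i) Let $a\ge0$ be bounded and measurable, let $p\in H$ be nonnegative, and let $f\in\mathcal F_2$. Then*
$$\big({\rm E}\sqrt{ap}\big)^2\le {\rm E}[a\,g_f]\,{\rm E}[T_f\,\delta p]\le\sigma_f\,{\rm E}[a\,g_f]\,\|p\|. \tag{2.4}$$

*(ii) Suppose that $a$ has a bounded continuous derivative and that $0<a_-\le a\le a_+<\infty$. The equation*
$$p+zp'-p''=\sqrt{a/p} \tag{2.5}$$
*has a unique solution $p\in H$ bounded away from $0$ and $\infty$, and $a_-^{1/3}\le p\le a_+^{1/3}$. For this solution,*
$$\min_{f\in\mathcal F_2}\sigma_f\,{\rm E}[a\,g_f]=\big({\rm E}\sqrt{ap}\big)^2/\|p\|=\|p\|^3. \tag{2.6}$$
*Up to location and scale, the only minimizer is the density generated by $\sqrt{p/a}$. Its standard deviation is $\|p\|$.*

*Proof.* (i) Since $T_f(Z)$ has density $f$, we have $g_f>0$ almost everywhere. For compactly supported $p$,
$${\rm E}[p/g_f]=\int_{\{f>0\}}(\gamma p)\big(\Phi^{-1}(F(x))\big)\,dx\le\int\gamma p\;dT_f={\rm E}[T_f\,\delta p].$$
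Here we used that $dT_f$ is the image under $\Phi^{-1}\circ F$ of Lebesgue measure on $\{0<F<1\}$. For general $p$, multiply by cutoffs increasing to one. Monotone convergence and (2.3) give the same inequality. Two applications of the Cauchy–Schwarz inequality, namely $({\rm E}\sqrt{ap})^2\le{\rm E}[ag_f]\,{\rm E}[p/g_f]$ and ${\rm E}[T_f\,\delta p]\le\sigma_f\|p\|$, then yield (2.4).

(ii) The functional $\frac12\|p\|^2-2{\rm E}\sqrt{ap}$ is continuous, coercive and strictly convex on the closed cone of nonnegative elements of $H$. It therefore has a unique minimizer $p$. The function $r\mapsto r^2/2-2\sqrt{ar}$ decreases up to $r=a^{1/3}$ and increases afterwards. Hence truncating $p$ to $[a_-^{1/3},a_+^{1/3}]$ does not increase the functional, and $p$ takes its values in that interval.

We may thus differentiate the functional in bounded directions. Since these are dense in $H$,
$${\rm E}[pq+p'q']={\rm E}\big[q\sqrt{a/p}\,\big],\qquad q\in H. \tag{2.7}$$
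This is the weak form of (2.5). It implies that $p$ is twice continuously differentiable and satisfies (2.5).

Let $\tilde p\in H$ be a solution for a weight $\tilde a$, also bounded away from $0$ and $\infty$. Subtract the two weak equations and take $q=p-\tilde p$. Because $(p^{-1/2}-\tilde p^{-1/2})(p-\tilde p)\le0$, we obtain
$$\|p-\tilde p\|\le(\inf\tilde p)^{-1/2}\,\sup\big|\sqrt a-\sqrt{\tilde a}\big|. \tag{2.8}$$
In particular, the solution is unique.

Equation (2.5) says that $T:=\delta p$ is a primitive of $\sqrt{a/p}$. So $T(Z)$ has the density generated by $\sqrt{p/a}$, and its standard deviation is $\|p\|$ by (2.3). Taking $q=p$ in (2.7) gives ${\rm E}\sqrt{ap}=\|p\|^2$. This density therefore achieves equality in (2.4), which proves (2.6). For any other minimizer $f$, equality in (2.4) forces $T_f(Z)$ and $T(Z)$ to have correlation one. $\square$

Call a centered score $J$ *regular* if $\rho_J$ is twice continuously differentiable, has a bounded first derivative, and tends to zero at $\pm\infty$. Fix linearly independent regular scores $J_1,\dots,J_d$, and put $\rho:=(\rho_{J_1},\dots,\rho_{J_d})$. By (2.1), all AREs between $\phi_{J_1},\dots,\phi_{J_d}$, $\phi_{\rm vdW}$ and $\phi_{\mathcal N}$ are functions of
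$$s(f):=\sigma_f\,{\rm E}[\rho\,g_f]\in\mathbb R^d\qquad\text{and}\qquad v(f):=\sigma_f\,{\rm E}[g_f]=\sqrt{y_f}.$$

Consider the open convex set $\Theta:=\{\theta\in\mathbb R^d:\sup_z\theta\cdot\rho(z)<1\}$. For $\theta\in\Theta$, Proposition 2.1(ii) applies to $a_\theta:=1-\theta\cdot\rho$. Denote by $p_\theta$ the solution of (2.5), and by $f_\theta$ the density generated by $g_\theta:=\sqrt{p_\theta/a_\theta}$. Then
$$s_\theta:=s(f_\theta)=\|p_\theta\|\,{\rm E}[\rho\,g_\theta],\qquad v_\theta:=v(f_\theta)=\|p_\theta\|\,{\rm E}[g_\theta]. \tag{2.9}$$
Finally, for $\theta$ and $s$ in $\mathbb R^d$, let
$$M(\theta):=\inf_{f\in\mathcal F_2}\{v(f)-\theta\cdot s(f)\},\qquad \Psi(s):=\sup_{\theta\in\Theta}\{\theta\cdot s+M(\theta)\}.$$
On $\Theta$, we have $M(\theta)=v_\theta-\theta\cdot s_\theta=\|p_\theta\|^3$. Let $S$ be the interior of $\{\Psi<\infty\}$.

**Proposition 2.2.** *Let $J_1,\dots,J_d$ be linearly independent regular scores.*

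*(i) The map $\theta\mapsto s_\theta$ is a homeomorphism from $\Theta$ onto $S$. On $S$, the function $\Psi$ is strictly convex and continuously differentiable, with $\Psi(s_\theta)=v_\theta$ and $\nabla\Psi(s_\theta)=\theta$.*

*(ii) Every $f\in\mathcal F_2$ satisfies $v(f)\ge\Psi(s(f))$. In particular, $s(f)$ lies in the closure of $S$.*

*(iii) Conversely, if $s\in S$ and $v\ge\Psi(s)$, then $(s,v)=(s(f),v(f))$ for some $f\in\mathcal F_2$. If $v=\Psi(s)$, this density is unique up to location and scale.*

*Proof.* Part (ii) holds by the definitions of $M$ and $\Psi$. The rest takes four steps.

*Step 1: uniform estimates.* Let $\theta$ range over a bounded subset of $\Theta$, which may approach the boundary. We claim that there are positive constants, not depending on $\theta$, such that
$$c\le\|p_\theta\|\le C,\qquad p_\theta\le C,\qquad p_\theta\ge c_R\ \text{ on each interval }[-R,R]. \tag{2.10}$$
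The weights $a_\theta$ have a common upper bound $a_+$, and they exceed $1/2$ outside a common compact set. Thus $p_\theta\le a_+^{1/3}$. Using (2.4) with $p=1$ for the lower bound, and the normal density for the upper one,
$$\big({\rm E}\sqrt{a_\theta}\big)^2\le\|p_\theta\|^3\le{\rm E}[a_\theta].$$
This proves the first two claims.

For the third, the function $P:=(\gamma p_\theta)\circ\Phi^{-1}$ is positive on $(0,1)$. It is concave, because $P'=-(\delta p_\theta)\circ\Phi^{-1}$ is decreasing. Hence $P(u)\ge\min(u,1-u)\sup P$. Moreover $\sup P$ is bounded away from zero, since
$$\|p_\theta\|^2={\rm E}\sqrt{a_\theta p_\theta}\le(a_+\sup P)^{1/2}\int\sqrt{\gamma(z)}\,dz .$$

*Step 2: smoothness and strict convexity.* As a supremum of affine functions, $-M$ is closed and convex. It has $s_\theta$ as a subgradient at $\theta\in\Theta$. By (2.8), (2.9) and dominated convergence, $s_\theta$ is continuous on $\Theta$. Hence $-M$ is continuously differentiable there, with gradient $s_\theta$.

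Suppose that $s_\theta=s_\eta$. The minimizing properties of $f_\theta$ and $f_\eta$ give $v_\theta=v_\eta$, so $f_\eta$ is also a minimizer for the weight $a_\theta$. By uniqueness, $\delta p_\eta=k\,\delta p_\theta$ for some $k>0$. Then $p_\eta=kp_\theta$ by (2.3), and $a_\eta=k^3a_\theta$ by (2.5). Letting $z\to\infty$ shows that $k=1$, and linear independence gives $\eta=\theta$. The gradient of $-M$ is thus injective, so $-M$ is strictly convex on $\Theta$.

*Step 3: the boundary of $\Theta$.* Let $\theta\in\Theta$ tend to a boundary point $\theta_0$. Since $\rho$ vanishes at infinity, the nonnegative function $1-\theta_0\cdot\rho$ has a zero $z_0$. Near that point it is $O((z-z_0)^2)$, so its inverse square root is not integrable. By (2.9), (2.10) and Fatou's lemma, $v_\theta\to\infty$. Since $v_\theta-\theta\cdot s_\theta$ stays bounded, $|s_\theta|\to\infty$.

A convex function is locally Lipschitz in the interior of its domain. The interior of $\{-M<\infty\}$ therefore contains no boundary point of $\Theta$, and so equals $\Theta$.

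We now use Theorem 26.5 of Rockafellar [13]. Suppose that a closed convex function is differentiable and strictly convex on the nonempty interior of its domain, and that the norm of its gradient tends to infinity at the boundary. Then its conjugate has the same properties, and the two gradients are mutually inverse homeomorphisms between the interiors of the two domains. The conjugate of $-M$ is $\Psi$, because the supremum defining a conjugate may be restricted to the interior of the domain. Part (i) follows. Together with Proposition 2.1(ii), it gives the case $v=\Psi(s)$ of (iii).

*Step 4: the points above the graph.* By (i), the map
$$G(\theta,\lambda):=(s_\theta,\ v_\theta+\lambda\|p_\theta\|)$$
is a homeomorphism from $\Theta\times(0,\infty)$ onto the open set $U:=\{(s,v):s\in S,\ v>\Psi(s)\}$.

Let $\chi$ be a smooth, even, compactly supported probability density, nonincreasing on $[0,\infty)$. Put $\xi_n(z):=\chi(z/n)/(n\gamma(z))$. Then ${\rm E}[\xi_n]=1$, while ${\rm E}[\rho\,\xi_n]\to0$ and $\xi_n\to0$ pointwise. Let $G_n(\theta,\lambda)$ be the value of $(s(f),v(f))$ at the density generated by
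$$g_\theta+\lambda\xi_n. \tag{2.11}$$
Each $G_n$ is continuous, by (2.8) and dominated convergence.

For $(\theta,\lambda)$ in a compact subset of $\Theta\times(0,\infty)$,
$$0\le 1/g_\theta-1/(g_\theta+\lambda\xi_n)\le C\min(1,\xi_n).$$
The primitives of these two reciprocals that vanish at zero thus differ by at most $C|\int_0^z\min(1,\xi_n)|$. This bound tends to zero in $L^2(\gamma)$. Hence the standard deviation of the density generated by (2.11) tends to $\|p_\theta\|$, and $G_n\to G$, uniformly on compact sets.

Fix $w_0\in U$ and a closed ball in $U$ centered at $w_0$. For large $n$, the continuous map $w\mapsto w_0+w-G_n(G^{-1}(w))$ sends that ball into itself. By Brouwer's theorem it has a fixed point $w$, and then $G_n(G^{-1}(w))=w_0$. $\square$

Bounds of the $6/\pi$ type correspond to boundary points of $\Theta$. Indeed, if $d=1$ and $\rho\le1$, then (2.2) gives $s(f)\le v(f)$ at once. The next result identifies what that argument loses.

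**Proposition 2.3.** *Let $d=1$, and let $J$ be a regular score with $\rho(0)=1$ and $1-\rho(z)\ge c\min(z^2,1)$ for some $c>0$. Then*
$$c_J:=\inf_{f\in\mathcal F_2}\{v(f)-s(f)\}\ge\big({\rm E}\sqrt{1-\rho}\big)^2>0 .$$
*The interval $S$ is unbounded above, and $\Delta(s):=\Psi(s)-s-c_J$ is positive and decreasing on $S$. For some $c_1,c_2>0$ and all large $s$,*
$$e^{-c_1s}\le\Delta(s)\le e^{-c_2s}. \tag{2.12}$$

*Proof.* The lower bound on $c_J$ is (2.4) with $a=1-\rho$ and $p=1$. The right endpoint of $\Theta$ is $1$. Since $-M$ is closed and convex, $c_J=M(1)=\lim_{\theta\uparrow1}M(\theta)$.

For $1/2\le\theta<1$, the weight $a_\theta=(1-\theta)+\theta(1-\rho)$ lies between two fixed positive multiples of $(1-\theta)+\min(z^2,1)$. By (2.9) and (2.10), $v_\theta$ is then of exact order $\log(1/(1-\theta))$ as $\theta\uparrow1$. So is $s_\theta=(v_\theta-M(\theta))/\theta$. It follows that
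$$\Delta(s_\theta)=M(\theta)-M(1)-(1-\theta)s_\theta\longrightarrow0 .$$
Since $\Delta'(s_\theta)=-(1-\theta)<0$, the function $\Delta$ is decreasing and positive. The order of $s_\theta$ also shows that $-\Delta'(s)$ lies between two decreasing exponentials for large $s$. Integrating from $s$ to $\infty$ gives (2.12). $\square$

### 2.2. The Wilcoxon case

Take $d=1$ and $J=\sqrt{2\pi}\,J_{\rm W}$. Then
$$\rho(z)=e^{-z^2/2},\qquad\Theta=(-\infty,1),\qquad s(f)=\sqrt{2\pi}\,\sigma_f\!\int f^2=\sqrt{\pi x_f/6},$$
and (2.5) becomes
$$p+zp'-p''=\big((1-\theta e^{-z^2/2})/p\big)^{1/2}.$$
Write $c_{\rm W}$ for the constant $c_J$, and define $L(x):=\Psi^2(\sqrt{\pi x/6})$. Equivalently, the graph of $L$ is the curve $\theta\mapsto(6s_\theta^2/\pi,\ v_\theta^2)$, $\theta<1$, given by (2.9). This is the curve in our main result.

**Proposition 2.4.** *(i) There exists $f\in\mathcal F_2$ with*
$${\rm ARE}_f(\phi_{\rm W}/\phi_{\mathcal N})=x\qquad\text{and}\qquad{\rm ARE}_f(\phi_{\rm vdW}/\phi_{\mathcal N})=y$$
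*if and only if $x>108/125$ and $y\ge L(x)$. The density can always be chosen symmetric and unimodal. If $y=L(x)$, it is unique up to location and scale.*

*(ii) The function $L$ is continuously differentiable on $(108/125,\infty)$. It decreases strictly to $L(3/\pi)=1$ and then increases strictly.*

*(iii) For all $f\in\mathcal F_2$,*
$$\sqrt{y_f}>\sqrt{\pi x_f/6}+c_{\rm W}, \tag{2.13}$$
*which is equivalent to (1.5). The constant cannot be increased: for some $c>0$, as $x\to\infty$,*
$$\sqrt{L(x)}=\sqrt{\pi x/6}+c_{\rm W}+O(e^{-c\sqrt x}).$$

*Proof.* We first identify $S$, using the extremal density of [7]. Let $f_*(t):=\frac34(1-t^2)_+$, and standardize $f\in\mathcal F_2$ to have the same mean and variance as $f_*$. Then
$$\int f_*f\ge\tfrac34\int(1-t^2)f(t)\,dt=\int f_*^2,$$
so that $\int f^2\ge\int f_*^2+\int(f-f_*)^2$. Now $f_*$ gives the value $108/125$ to $12\sigma_f^2(\int f^2)^2$, and its Fisher information is infinite. Hence $x_f>108/125$ on $\mathcal F_2$. Convolutions of $f_*$ with narrow normal densities belong to $\mathcal F_2$ and approach that value.

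By Proposition 2.2, the range of $s(f)$ contains the open interval $S$ and lies in its closure. By Proposition 2.3, $S$ is unbounded above. So the range of $s(f)$ is $S$ itself, and it corresponds to $x>108/125$. Proposition 2.2 now gives (i), apart from the shape of the densities.

By uniqueness, $p_\theta$ is even. Thus $\delta p_\theta$ is odd and increasing, and $\gamma p_\theta$ decreases on $[0,\infty)$. The same is then true of
$$(\gamma g_\theta)^2=\frac{\gamma p_\theta}{1/\gamma-\theta\sqrt{2\pi}}\,,$$
whose denominator is positive and increasing there. Since $\gamma\xi_n$ is even and nonincreasing on $[0,\infty)$, both $f_\theta$ and the densities generated by (2.11) are symmetric and unimodal.

For (ii), recall that $\Psi'(s_\theta)=\theta$. At $\theta=0$ we have $p_0=1$, so $f_0$ is normal, $s_0=1/\sqrt2$ and $v_0=1$. Part (iii) is Proposition 2.3. $\square$

This makes the observation of [6] exact. An efficiency $x$ for the Wilcoxon test guarantees an efficiency $L(x)$ for the van der Waerden test, and no more. There is no converse: at every fixed $x>0.864$, the value of $y$ can be arbitrarily large, even under symmetric unimodal densities.

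### 2.3. The case of Student scores

Let $F_\nu$ be the Student distribution function with $\nu>0$ degrees of freedom, and let $\phi_{t_\nu}$ be the rank test with score
$$J_{t_\nu}(u)=\frac{(\nu+1)F_\nu^{-1}(u)}{\nu+F_\nu^{-1}(u)^2},\qquad\text{for which}\qquad\mathcal K(J_{t_\nu})=\frac{\nu+1}{\nu+3}.$$
Put
$$B_\nu:=\frac{(\nu+1)(\nu+3)\,\Gamma^2(\nu/2)}{2\nu\,\Gamma^2((\nu+1)/2)}.$$
For $\nu\le1$ and symmetric $f$, Proposition 2.3 of [6] gives ${\rm ARE}_f(\phi_{t_\nu}/\phi_{\rm W})\le\pi B_\nu/6$ and, after multiplication by (1.3), ${\rm ARE}_f(\phi_{t_\nu}/\phi_{\rm vdW})\le B_\nu$. The first of these bounds fails for every $\nu>1$. The second nevertheless remains true.

**Proposition 2.5.** *For every $\nu>0$, the score $J_{t_\nu}$ is regular, and the following hold.*

*(i) $\sup_{f\in\mathcal F}{\rm ARE}_f(\phi_{t_\nu}/\phi_{\rm vdW})=B_\nu$.*

*(ii) If $\nu>1$, then $\sup_{f\in\mathcal F}{\rm ARE}_f(\phi_{t_\nu}/\phi_{\rm W})=\infty$.*

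*(iii) Over the densities $f\in\mathcal F$ with $\mathcal K(J_{t_\nu},f)\ge0$, the supremum of ${\rm ARE}_f(\phi_{t_\nu}/\phi_{\rm W})$ is $\pi B_\nu m_\nu^2/6$, where*
$$m_\nu=1\quad(\nu\le5),\qquad m_\nu=\frac2{\nu-3}\Big(\frac{2(\nu-3)}{\nu-1}\Big)^{(\nu-1)/2}\quad(\nu>5).$$

*Proof.* Define $\omega=\omega(z)\in(-\pi/2,\pi/2)$ by $F_\nu^{-1}(\Phi(z))=\sqrt\nu\tan\omega$. The variable $\omega(Z)$ has density $k_\nu\cos^{\nu-1}\omega$, where $k_\nu:=\Gamma(\frac{\nu+1}2)/(\sqrt\pi\,\Gamma(\frac\nu2))$. Hence $\omega'=\gamma/(k_\nu\cos^{\nu-1}\omega)$. Since $J_{t_\nu}\circ\Phi=(\nu+1)\sin(2\omega)/(2\sqrt\nu)$, its derivative is
$$\rho_\nu(z)=\frac{\nu+1}{\sqrt\nu}\,\omega'\cos2\omega=\rho_\nu(0)\,\frac{e^{-z^2/2}}{\cos^{\nu-1}\omega}\,\cos2\omega, \tag{2.14}$$
and $\rho_\nu^2(0)/\mathcal K(J_{t_\nu})=B_\nu$.

As $z\to\infty$, we have $1-\Phi(z)\sim k_\nu\cos^\nu\omega/\nu$. It follows that $\cos\omega=O(e^{-z^2/(2\nu)})$, that $\omega'=O(z\cos\omega)$, and that
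$$\omega''=\omega'\big((\nu-1)\omega'\tan\omega-z\big)=O(z^2\cos\omega).$$
The smooth even function $\rho_\nu$ and its derivative thus vanish at infinity, which proves regularity.

Next, we claim that
$$e^{-z^2/2}\le\cos^{\nu-1}\omega(z). \tag{2.15}$$
This is obvious for $\nu\le1$. For $\nu>1$ it is a weak form of a bound of Wallace [15], and can be seen as follows. Put $\ell(\omega):=(-2(\nu-1)\log\cos\omega)^{1/2}$. The variable $\ell(\omega(|Z|))$ has a density proportional to $e^{-\ell^2/2}\,d\omega/d\ell$, where
$$\frac{d\omega}{d\ell}=\Big(\frac{\log(1+\tan^2\omega)}{(\nu-1)\tan^2\omega}\Big)^{1/2}$$
is decreasing. That variable is therefore stochastically smaller than $|Z|$. Comparing quantiles gives $\ell(\omega(z))\le z$ for $z\ge0$, which is (2.15).

By (2.14) and (2.15), $|\rho_\nu|\le\rho_\nu(0)$, and (2.2) gives the upper bound in (i). Also $\rho_\nu/\rho_\nu(0)\le\max(\cos2\omega,0)$, with $\omega$ increasing and $\omega'(0)>0$. So Proposition 2.3 applies to $J_{t_\nu}/\rho_\nu(0)$. It gives $s_\theta/v_\theta\to1$ as $\theta\uparrow1$, and the bound is sharp.

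For (ii) and (iii), formula (2.2) shows that $\mathcal K(J_{t_\nu},f)/\mathcal K(J_{\rm W},f)$ is a weighted average of
$$J_{t_\nu}'(\Phi(z))=\sqrt{2\pi}\,\rho_\nu(0)\,(2r-1)\,r^{(1-\nu)/2},\qquad r:=\cos^2\omega(z)\in(0,1].$$
The value at any point $z_0$ is a limit of such averages. Indeed, take the density generated by $1+\lambda\xi$, with $\xi\ge0$ a smooth bump at $z_0$, let $\lambda\to\infty$, and then shrink the support of $\xi$.

For $\nu>1$, the function $(2r-1)r^{(1-\nu)/2}$ tends to $-\infty$ as $r\to0$, which gives (ii). It is positive only for $r>1/2$, and its derivative has the sign of $(3-\nu)r+(\nu-1)/2$. Its maximum is thus at $r=1$ if $\nu\le5$, and at $r=(\nu-1)/(2(\nu-3))$ otherwise. That maximum is $m_\nu$, which gives (iii). $\square$

For example, $B_2=15/\pi$, $B_3=\pi$ and $B_5=27\pi/40$. The sign condition in (iii) says that the statistic does not drift in the direction opposite to the shift. It holds for all symmetric unimodal densities in $\mathcal F$, because $J_{t_\nu}$ and $\varphi_f\circ F^{-1}$ then have the same sign.

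### 2.4. The case without moment assumptions

When the variance is infinite, (1.5) gives no information. The Student benchmark can then be replaced by the asymptotically most powerful test for the density at hand. The efficiency of the Wilcoxon test with respect to it is the squared correlation of $J_{\rm W}$ and $\varphi_f\circ F^{-1}$ (see [5, 14]), namely
$$e(f):=12\,\mathcal K^2(J_{\rm W},f)/\mathcal I(f).$$
For $0<b<1/\sqrt{2\pi}$, let $\psi_b$ be skew-symmetric about $1/2$ and equal to $(J_{\rm W}-b\Phi^{-1})_+$ on $[1/2,1)$. Put
$$W_b:=\int_0^1J_{\rm W}\psi_b,\qquad V_b:=\int_0^1\Phi^{-1}\psi_b,\qquad e_b:=12\,W_b^2/\mathcal K(\psi_b).$$
The function $b\mapsto e_b$ is continuous. It tends to $1$ as $b\downarrow0$, since $\psi_b\to J_{\rm W}$. It tends to $0$ as $b\uparrow1/\sqrt{2\pi}$, since the support of $\psi_b$ shrinks to a point. The next result thus covers every efficiency level in $(0,1)$.

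**Proposition 2.6.** *For $0<b<1/\sqrt{2\pi}$,*
$$\sup\big\{{\rm ARE}_f(\phi_{\rm W}/\phi_{\rm vdW}):f\in\mathcal F,\ e(f)\ge e_b\big\}=12\,(W_b/V_b)^2<6/\pi .$$

*Proof.* On $[1/2,1)$, the function $J_{\rm W}-b\Phi^{-1}$ is concave and starts at zero, so it decreases wherever it is negative. Hence $J_{\rm W}-b\Phi^{-1}-\psi_b$ is nonincreasing on $(0,1)$. Using (2.2), then the Cauchy–Schwarz inequality, and then $e(f)\ge e_b$,
$$\mathcal K(J_{\rm W},f)-b\,\mathcal K(J_{\rm vdW},f)\le\mathcal K(\psi_b,f)\le\sqrt{\mathcal K(\psi_b)\mathcal I(f)}\le\frac{\mathcal K(\psi_b)}{W_b}\,\mathcal K(J_{\rm W},f).$$
Since $\mathcal K(\psi_b)=W_b-bV_b$, this reduces to $\mathcal K(J_{\rm W},f)/\mathcal K(J_{\rm vdW},f)\le W_b/V_b$. The last ratio is less than $1/\sqrt{2\pi}$, because $\sqrt{2\pi}J_{\rm W}<\Phi^{-1}$ on $(1/2,1)$.

For sharpness, let $h(u):=\int_u^1(\psi_b+\epsilon J_{\rm W})$ with $\epsilon>0$. This function is positive on $(0,1)$ and equals $\epsilon u(1-u)/2$ near the endpoints. So $F^{-1}(u):=\int_{1/2}^u1/h$ defines a density $f\in\mathcal F$ with $\varphi_f\circ F^{-1}=\psi_b+\epsilon J_{\rm W}$. Adding $\epsilon J_{\rm W}$ increases the correlation with $J_{\rm W}$, so $e(f)\ge e_b$. As $\epsilon\to0$, the ARE tends to $12(W_b/V_b)^2$. $\square$

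## 3. Some numerical results

We return to the setting of Section 2.2. In square-root coordinates, the boundary of (1.4) is the envelope of the sharp inequalities
$$\sqrt{y_f}\ge\theta\sqrt{\pi x_f/6}+M(\theta),\qquad\theta\le1, \tag{3.1}$$
where $M(1)=c_{\rm W}$. These constants can be enclosed without solving the differential equation. Put $A_\theta:={\rm E}\sqrt{a_\theta}$, with $a_\theta(z)=1-\theta e^{-z^2/2}$.

**Proposition 3.1.** *For $\theta\le1$,*
$$A_\theta^2\le M(\theta)\le A_\theta\Big(\frac{2A_\theta^2+1-\theta/\sqrt2}{3}\Big)^{1/2}. \tag{3.2}$$
*Moreover, $0.220<c_{\rm W}<0.229$.*

*Proof.* The lower bound in (3.2) is (2.4) with $p=1$. For the upper bound, let $\theta<1$ and $p=p_\theta$. Since $p$ is even, its Hermite expansion gives ${\rm E}[p'^2]\ge2\,{\rm Var}(p)$, so that $({\rm E}p)^2+3\,{\rm Var}(p)\le\|p\|^2$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\big({\rm E}\sqrt{a_\theta p}\big)^2&\le A_\theta\,{\rm E}[p\sqrt{a_\theta}]\le A_\theta\Big(A_\theta\,{\rm E}p+\sqrt{{\rm Var}(\sqrt{a_\theta})\,{\rm Var}(p)}\Big)\\&\le A_\theta\Big(A_\theta^2+\tfrac13{\rm Var}(\sqrt{a_\theta})\Big)^{1/2}\|p\|.\end{aligned}$$
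Now use (2.6) and ${\rm Var}(\sqrt{a_\theta})=1-\theta/\sqrt2-A_\theta^2$. The case $\theta=1$ follows by letting $\theta\uparrow1$.

Let $\beta_k:=\binom{2k}k4^{-k}/(2k-1)$. The binomial series gives, for $|\theta|\le1$,
$$A_\theta=1-\sum_{k\ge1}\frac{\beta_k\theta^k}{(k+1)^{1/2}},\qquad A':={\rm E}\big[Z^2\sqrt{a_1(Z)}\big]=1-\sum_{k\ge1}\frac{\beta_k}{(k+1)^{3/2}}. \tag{3.3}$$
At $\theta=1$, the first ten terms of the two sums add up to $0.50966\ldots$ and $0.21690\ldots$, respectively. Kazarinoff's inequalities [9] state that
$$(\pi(k+\tfrac12))^{-1/2}<\tbinom{2k}k4^{-k}<(\pi(k+\tfrac14))^{-1/2}.$$
They imply
$$\frac1{(k-\frac14)(k+\frac34)}\le\frac{2\sqrt\pi\,\beta_k}{\sqrt{k+1}}\le\frac1{(k-\frac12)(k+\frac12)}.$$
Both bounds telescope. The remainder of the first sum therefore lies between $0.02624$ and $0.02687$, and that of the second is at most $0.02687/12$. Thus $0.4634<A_1<0.4642$ and $A'>0.78$, and (3.2) gives $c_{\rm W}<0.229$.

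Finally, apply (2.4) with $a=a_1$ and $p(z)=(1+\epsilon z^2)^2$, where $\epsilon=1/25$. Since
$$\|p\|^2=1+4\epsilon+34\epsilon^2+156\epsilon^3+345\epsilon^4<1.107^2,$$
we obtain $c_{\rm W}\ge(A_1+\epsilon A')^2/\|p\|>0.4946^2/1.107>0.220$. $\square$

Table 1 lists some enclosures obtained from Proposition 3.1 and (3.3). The column $\theta=0$ is the Chernoff–Savage inequality, and the column $\theta=1$ is the improved $6/\pi$ result.

| $\theta$ | $-1/2$ | $0$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| lower bound | 1.349 | 1 | 0.639 | 0.448 | 0.220 |
| upper bound | 1.351 | 1 | 0.641 | 0.452 | 0.229 |

*Table 1. Bounds on the best constant $M(\theta)$ in (3.1).*

Table 2 compares (1.5) with the true ARE under three standard densities. In each case, (1.5) removes most of the gap between the true value and $6/\pi\approx1.910$.

| $f$ | $y_f$ | ${\rm ARE}_f(\phi_{\rm W}/\phi_{\rm vdW})$ | bound (1.5) |
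|---|---|---|---|
| normal | $1$ | $3/\pi\approx0.955$ | 1.162 |
| logistic | $\pi/3$ | $\pi/3\approx1.047$ | 1.177 |
| Laplace | $4/\pi$ | $3\pi/8\approx1.178$ | 1.238 |

*Table 2. The bound (1.5), evaluated with $0.22$ in place of $c_{\rm W}$.*

The classical bound can be approached only where the Student test performs very poorly. By (1.5), a density in $\mathcal F_2$ with ${\rm ARE}_f(\phi_{\rm W}/\phi_{\rm vdW})\ge1.8$ must have $y_f>50$. The Student test then needs more than fifty times as many observations as either rank test.
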